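\documentclass[aps,tightenlines,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{remark}{\par\noindent{\bf Remark.\ }}{\par\medskip}

\begin{document}

\title{A Counterexample to the Linear-Time Solution of 3-SAT with Digital MemComputing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf
Digital memcomputing searches for a satisfying assignment of a Boolean formula by following differential equations with memory. The main analytical claim of Bearden, Pei and Di Ventra is that their equations solve every satisfiable 3-SAT instance of fixed clause density in a continuous time at most linear in the number $n$ of variables. We do not give a simpler proof of this claim, because it is false. Here, we give an elementary disproof. For each fixed admissible choice of the parameters, we exhibit a satisfiable tree-shaped formula and an open set of initial states from which the noiseless dynamics never reach a solution, whether or not the long-term memory is capped. We deduce that the dynamics fail for all time, with probability $1-e^{-\Omega(n)}$, on the planted instances used as benchmarks in that work. This holds at every fixed density, for bounded initial long-term memories and independent initial voltages drawn from a fixed symmetric law not concentrated at zero. The constants are very large, so the result does not conflict with the reported simulations. We also prove a size-independent convergence rate in two special cases: formulas in which each variable has one sign, and runs started near a solution with zero short-term memory.
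}

\bigskip

An instance of 3-SAT is a list of $m$ clauses on $n$ Boolean variables. Each clause is a disjunction of three literals on distinct variables, and the task is to make all clauses true at once. The ratio $\alpha_r=m/n$ is the clause density.\\

One way to attack the problem is to relax the variables to real numbers and design a flow that leads to the solutions. Ercsey-Ravasz and Toroczkai~\cite{ERT} did so with clause weights that may grow exponentially. Digital memcomputing machines (DMMs)~\cite{TD} aim to do so with bounded memory variables.\\

\noindent{\bf The digital memcomputing claim}

Bearden, Pei and Di Ventra~\cite{BPD} proposed the DMM recalled in Box 1. Their main analytical result, the proposition in Sec.~XI of their supplement, asserts the following.

\begin{quote}
{\it Linear-time claim.} On satisfiable 3-SAT instances of fixed density, the continuous-time dynamics reach a solution in time $O(n)$.
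\end{quote}

Their argument builds on the field theory of Ref.~\cite{DO}. It pictures a trajectory as a chain of jumps between critical points, each with fewer unstable directions than the last. It then assumes that the chain ends at a solution, and that each jump, including the wait before it, takes a bounded time. We show that neither assumption holds in general.\\

Earlier criticism of memcomputing~\cite{Markov,Aaronson} concerned a different device, built for subset sum. Failures of the 3-SAT equations and their variants have been observed numerically, and attributed to the integration step~\cite{ZD}, to noise~\cite{noise}, or to poorly chosen parameters~\cite{SZD}. We know of no earlier disproof of the claim for the exact flow.\\

The closest precedent for our construction is due to Bulatov and Skvortsov~\cite{BS}. They showed that greedy local search gets stuck on a four-clause formula, which they call a {\it crown}, and that sparse random formulas contain many isolated crowns. Our formula is their crown with more outer clauses, and our passage to random instances follows their idea. What we add is the proof that this formula traps a flow whose memory was designed to escape local minima.\\

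\begin{mdframed}
\noindent Box 1. {\bf The equations of Ref.~\cite{BPD}}

Variable $y_i$ carries a voltage $v_i\in[-1,1]$, read as true when positive. Clause $j$ carries a short-term memory $s_j\in[0,1]$ and a long-term memory $l_j\in[1,X]$. Ref.~\cite{BPD} writes these as $x_{s,j}$ and $x_{l,j}$, and uses both $X=10^4m$ and $X=\infty$. We allow any cap $X\in(1,\infty]$.

If $y_i$ occurs in clause $j$ with sign $q_{ij}=\pm1$, call $d_{ij}=(1-q_{ij}v_i)/2$ the {\it deficit} of that literal. Let $C_j=\min_i d_{ij}$. The instance is {\it solved} at a time when every $C_j<1/2$. Clause $j$ pushes each of its literals toward true with strength
\begin{equation}\label{push}
P_{ij}=l_js_j\min_{i'\ne i}d_{i'j}+(1+\zeta l_j)(1-s_j)\,\theta_{ij}C_j ,
\end{equation}
where $i'$ runs over the other two variables of the clause. The second summand is the {\it rigidity} term. Its factor $\theta_{ij}$ is $1$ for the literal of smallest deficit and $0$ for the others (ties are treated in Definition~\ref{traj}). The equations are
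\begin{equation}\label{ode}
\dot v_i=\sum_{j\ni i}q_{ij}P_{ij},\qquad
\dot s_j=\beta(s_j+\epsilon)(C_j-\gamma),\qquad
\dot l_j=\alpha(C_j-\delta).
\end{equation}
They are {\it clipped}: a derivative that would take a variable out of its range is replaced by zero. The parameters are {\it admissible} if $\alpha,\beta,\epsilon,\zeta>0$ and $0<\delta<\gamma<1/2$. Throughout, they are admissible and independent of $n$.
\end{mdframed}

\bigskip
\noindent{\bf Results and discussion}

Our formula has a central clause $(y_1\vee y_2\vee y_3)$. Each $y_i$ also appears in $K$ {\it guard} clauses $(\bar y_i\vee z\vee z')$, with two fresh variables in each. The all-true assignment is a solution. Nevertheless, if $K$ is large, the voltages start below a fixed negative level, and the long-term memories start below a fixed bound, then the central clause is violated forever. This is Theorem~\ref{trap} of the supplementary material (SM).\\

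The mechanism is a gap between the two thresholds. When $\delta<C_j<\gamma$, a clause gains long-term weight while its short-term memory stays at zero. In that state it holds its one true literal ever more firmly, and it exerts no force on the other two. The guards use this gap to match the growing pull of the central clause. They never push the variables $z,z'$ that would release them.\\

A sparse planted formula contains linearly many isolated copies of this tree, and a random start almost certainly falls into the trap in one of them. Theorem~\ref{random} makes this precise for a fixed symmetric law of the initial voltages, not concentrated at zero, and bounded initial long-term memories. It covers the clause distribution control (CDC) instances~\cite{Barthel} on which Ref.~\cite{BPD} ran its benchmarks. The claim therefore fails for typical instances as well as in the worst case.\\

Nor can the stated bound be recovered by keeping only the runs that succeed. When the cap is finite, a three-variable formula already has finite but arbitrarily long solution times (Proposition~\ref{slow}).\\

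\noindent{\bf Conclusions}

The linear-time claim is false, and it remains false with any other finite time bound in place of $O(n)$. The convergence statement that we can prove is much narrower (Proposition~\ref{positive}).\\

Our results concern the exact, noiseless equations of Box 1, with no preprocessing of the formula. They do not address discretized versions or other memcomputing designs. We have not optimized $K$, and our trap is far larger than any instance simulated in Ref.~\cite{BPD}. The numerical observations reported there are not in question here.

\newpage
\section*{Supplementary Material}

\section{Summary of Major Results}

\begin{itemize}
\item Section~\ref{sec:traj} defines trajectories and records three elementary facts. No result of Ref.~\cite{BPD} is used anywhere.
\item Section~\ref{sec:trap} constructs a satisfiable formula with an {\bf open set of initial states that never reach a solution}.
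\item Section~\ref{sec:random} deduces {\bf failure with high probability} on large planted instances of fixed density, for symmetric random initial voltages and bounded initial long-term memories.
\item Section~\ref{sec:slow} shows that, with a finite cap, {\bf successful runs can be arbitrarily slow} on one fixed formula.
\item Section~\ref{sec:positive} proves {\bf convergence at a size-independent rate} in two special cases.
\end{itemize}

\section{Trajectories}\label{sec:traj}

The rigidity term is discontinuous where two deficits tie. We allow a wide class of tie-breaking rules, and prove our results for every resulting trajectory. Uniqueness is therefore not needed.

\begin{definition}[Trajectory]\label{traj}
A {\bf trajectory} is a locally absolutely continuous curve $(v,s,l)$, defined for $t\ge0$, that stays in the ranges of Box 1 and obeys the clipped Eqs.~(\ref{ode}) at almost every time. At each such time the weights $\theta_{ij}\in[0,1]$ are arbitrary, subject to $\sum_i\theta_{ij}\ge1$ and to $\theta_{ij}=0$ whenever $d_{ij}>C_j$.
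\end{definition}

\begin{remark}
Ref.~\cite{BPD} gives weight $1$ to all tied literals in its main text, and to a single one in its supplement. Both rules are included, as are their convex combinations.

Trajectories exist from every initial state, by the following standard result~\cite{AC}. Let $O$ be compact and convex, and let $\Phi$ be an upper semicontinuous field on $O$ with nonempty compact convex values. Then the inclusion obtained by projecting $\Phi$ onto the tangent cones of $O$ has a solution on $[0,\infty)$ from every point of $O$. For $X=\infty$, apply this on successive bounded time intervals, using $\dot l_j\le\alpha$.
\end{remark}

From now on, statements about derivatives hold almost everywhere.

\begin{lemma}[Elementary Facts]\label{facts}
\leavevmode
\begin{enumerate}
\item[(i)] We have $\theta_{ij}C_j\le P_{ij}\le(1+\zeta)l_j$. If $d_{ij}>C_j$, then $P_{ij}=l_js_jC_j$.
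\item[(ii)] (Barrier.) Let $f$ be locally absolutely continuous, with $f(t_0)\le b$ and $\dot f\le0$ wherever $f>b$. Then $f\le b$ at all later times.
\item[(iii)] (Clipping.) Let $x,x'$ be clipped to the same interval, with unclipped rates $f,f'$. Wherever $x>x'$, we have $\dot x-\dot x'\le f-f'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Eq.~(\ref{push}), since $l_j\ge1$ and $C_j\le\min_{i'\ne i}d_{i'j}\le1$. For (ii), if $f(t)>b$, integrate $\dot f$ from the last earlier time at which $f=b$ to get a contradiction. For (iii), $x$ is not at the lower endpoint, so $\dot x\le f$. Likewise $x'$ is not at the upper endpoint, so $\dot x'\ge f'$.
\end{proof}

\section{A Trapping Formula}\label{sec:trap}

\subsection{The Crown}

\begin{definition}[Crown]
The {\bf $K$-crown} is the formula
\[
(y_1\vee y_2\vee y_3)\ \wedge\ \bigwedge_{i=1}^3\bigwedge_{k=1}^K(\bar y_i\vee z_{ik}\vee z'_{ik})
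\]
on $6K+3$ distinct variables. The $y_i$ are its {\bf hubs}, and the other variables are its {\bf leaves}. The first clause is the {\bf central clause}, and the other $3K$ clauses are the {\bf guards}.
\end{definition}

\begin{remark}
The case $K=1$ is the crown of Ref.~\cite{BS}. For every $K$, the factor graph is a tree and the all-true assignment is a solution.
\end{remark}

\begin{theorem}[Trapping]\label{trap}
Fix admissible parameters, $\rho\in(0,1]$ and $\Lambda\ge1$. There is a $K_0$ such that the following holds for every $K\ge K_0$ and every cap $X\in(1,\infty]$.

Let a formula contain the $K$-crown. Suppose that its other clauses, if any, contain no hub and contain leaves only in negated form. Consider any trajectory on which, at $t=0$, all voltages of the crown are at most $-\rho$ and all long-term memories of the crown are at most $\Lambda$. Then all three hub voltages are negative for every $t\ge0$. In particular, the instance is never solved.
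\end{theorem}

The initial short-term memories are unrestricted. For $\rho<1<\Lambda$, these initial states include a nonempty open subset of the full phase space.

The proof occupies the next two subsections. It uses the following constants, none of which depends on $K$ or $X$:
\begin{gather*}
t_0=1+\frac2\delta\max\Big\{\frac1{\beta\epsilon},\,1+\frac\Lambda\alpha\Big\},\qquad
F=(1+\zeta)(\Lambda+\alpha t_0),\\
\eta=1-2\gamma,\qquad h=\frac{\gamma-\delta}4,\qquad b=\delta+2h,\\
c_0=\frac{2\alpha\zeta}\eta,\qquad c_1=2F+\frac{c_0}\eta,\qquad c_2=c_1+2\alpha(1+\zeta).
\end{gather*}
We take
\begin{equation}\label{K0}
K_0=\max\Big\{\frac{2F(1+Ft_0)}\rho,\ \frac{4F}\delta,\ \frac{c_2}h,\ \frac1{\zeta bh}\Big\}.
\end{equation}

Write $L$ for the long-term memory of the central clause, and $u_i=(1+v_i)/2$ for the deficit of $\bar y_i$. The central clause has $C=1-\max_iu_i$. While all crown voltages are negative, $\bar y_i$ is the unique literal of smallest deficit in each of its guards, so those guards have $C=u_i$. Clauses outside the crown can only push a leaf voltage downward.

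\subsection{The Transient}

We first show that the guards switch off their short-term memories before the leaves have time to move.

\begin{lemma}[State at Time $t_0$]\label{transient}
Under the hypotheses of Theorem~\ref{trap}, all crown voltages are negative on $[0,t_0]$. At time $t_0$, every guard has $s=0$ and $l=1$, the central clause has $s=1$ and $L\le F$, and every $u_i\le2F/K$.
\end{lemma}

\begin{proof}
On $[0,t_0]$, every clause of the crown has $(1+\zeta)l\le F$, since $\dot l\le\alpha$. While the crown voltages are negative, Lemma~\ref{facts}(i) gives
\[
2\dot u_i\le F-Ku_i,\qquad \dot v_z\le Fu_i
\]
for each hub $y_i$ and each leaf $z$ in one of its guards. Clipping at voltage $-1$ preserves these bounds, because their right-hand sides are nonnegative there. Hence
\begin{equation}\label{decay}
u_i(t)\le u_i(0)e^{-Kt/2}+F/K,\qquad\text{with } u_i(0)<1/2.
\end{equation}
A hub voltage thus rises by at most $2F/K$, and a leaf voltage by at most $F\int u_i\,dt\le F(1+Ft_0)/K$. Both amounts are at most $\rho/2$, by Eq.~(\ref{K0}). So no crown voltage can reach $0$ by time $t_0$, and Eq.~(\ref{decay}) holds on all of $[0,t_0]$.

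On $[1,t_0]$, Eq.~(\ref{decay}) and $e^{-K/2}\le2/K$ give $u_i\le2F/K\le\delta/2$. Each guard then has $C-\gamma<C-\delta\le-\delta/2$. Its $s$ falls at rate at least $\beta\epsilon\delta/2$ until it reaches $0$. Its $l$, which is at most $\Lambda+\alpha$ at time $1$, falls at rate at least $\alpha\delta/2$ until it reaches $1$. The central clause has $C-\gamma\ge1-\delta/2-\gamma\ge\delta/2$, so its $s$ rises at rate at least $\beta\epsilon\delta/2$ until it reaches $1$. By the choice of $t_0$, all these limits are reached by time $t_0$, and they are kept until then.
\end{proof}

\subsection{The Long-Time Dynamics}

Define
\[
w_i=\sum_{\text{guards $j$ of }y_i}(1+\zeta l_j),\qquad
g_i=\frac{L}{L+w_i},\qquad
U_i=\max_{k\ne i}u_k ,
\]
where $k$ runs over hubs. Here $w_i\ge K$ is the total rigidity weight holding hub $i$. We will see that $g_i$ is approximately the value of $u_i$ at which this weight balances the central clause.

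\begin{proof}[Proof of Theorem~\ref{trap}]
By Lemma~\ref{transient}, at time $t_0$ the three $w_i$ are equal, and
\[
0\le u_i,\,g_i\le2F/K\le\delta/2 .
\]
Let $T\in(t_0,\infty]$ be the first later time at which some $u_i$ or $g_i$ reaches $\gamma$, or some leaf voltage reaches $0$. Since $\gamma<1/2$, it suffices to prove that $T=\infty$. We work on $[t_0,T)$.

Every guard has $C=u_i<\gamma$, so it keeps $s=0$ and does not push its leaves. The leaf voltages are therefore nonincreasing. The central clause has $C>1-\gamma>\gamma$, so it keeps $s=1$. The long-term memories of the guards of $y_i$ start equal and have the same unclipped rate. They stay equal, by Lemma~\ref{facts}(ii) and (iii). Thus
\begin{equation}\label{reduced}
2\dot u_i=L(1-U_i)-w_iu_i,\qquad
\dot w_i=\alpha\zeta K(u_i-\delta),\qquad
0\le\dot L\le\alpha ,
\end{equation}
with $w_i$ clipped to the range from $K(1+\zeta)$ to $K(1+\zeta X)$. The first equation needs no clipping, since its right-hand side is positive at $u_i=0$. Also, $g_i<\gamma$ gives
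\begin{equation}\label{gap}
w_i-L=(1-2g_i)(L+w_i)\ge\eta K .
\end{equation}

\smallskip\noindent{\it Step 1: the hubs move together.}
Fix two hubs $i\ne k$, and put $D=u_i-u_k$ and $E=w_i-w_k$. By Eq.~(\ref{reduced}),
\[
2\dot D=L(U_k-U_i)-w_kD-Eu_i .
\]
Wherever $D>0$ we have $U_k-U_i\le D$, so Eq.~(\ref{gap}) gives
\begin{equation}\label{D}
2\dot D\le-\eta KD-Eu_i .
\end{equation}

Consider $f=E+c_0D^+$, where $D^+=\max(D,0)\le1$. Initially $f\le c_0$. Wherever $f>c_0$ we have $E>0$, and so $\dot E\le\alpha\zeta KD$ by Lemma~\ref{facts}(iii). If also $D>0$, then Eq.~(\ref{D}) gives
\[
\dot f\le\alpha\zeta KD-c_0\eta KD/2=0 .
\]
If instead $D\le0$, then $\dot f=\dot E\le0$, because $D^+$ has zero derivative almost everywhere on its zero set. The barrier principle yields $E\le f\le c_0$. Exchanging $i$ and $k$ gives $|E|\le c_0$.

Equation~(\ref{D}) now shows that $\dot D\le0$ wherever $D>c_0/(\eta K)$. Since $D(t_0)\le2F/K$, the barrier principle and symmetry give
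\begin{equation}\label{sync}
|u_i-u_k|\le c_1/K .
\end{equation}

\smallskip\noindent{\it Step 2: $u_i$ follows $g_i$.}
We have
\begin{equation}\label{gdot}
\dot g_i=\frac{\dot Lw_i-L\dot w_i}{(L+w_i)^2},
\qquad\text{so}\qquad
|\dot g_i|\le\frac{\alpha+\alpha\zeta K}{L+w_i}\le\alpha(1+\zeta).
\end{equation}
Put $e_i=u_i-g_i$. The first of Eqs.~(\ref{reduced}) can be rewritten as
\[
2\dot e_i=-(L+w_i)e_i+\xi_i,\qquad \xi_i=L(u_i-U_i)-2\dot g_i .
\]
By Eqs.~(\ref{sync}) and (\ref{gdot}), and since $L+w_i\ge K$,
\[
|\xi_i|\le Lc_1/K+2\alpha(1+\zeta)\le(L+w_i)\,c_2/K .
\]
Initially $|e_i|\le2F/K\le c_2/K$. The barrier principle, applied to $e_i$ and to $-e_i$, gives
\begin{equation}\label{track}
|u_i-g_i|\le c_2/K\le h .
\end{equation}

\smallskip\noindent{\it Step 3: $g_i$ never exceeds $b$.}
Wherever $g_i>b=\delta+2h$, we have $L>bw_i$, and Eq.~(\ref{track}) gives $u_i-\delta\ge h$. At such a time $w_i$ is below its upper limit. This is clear if $X=\infty$. If $X$ is finite and $w_i$ were at its limit, then
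\[
w_i\ge K\zeta X\ge K\zeta L>K\zeta b\,w_i\ge w_i ,
\]
which is impossible. Hence $\dot w_i\ge\alpha\zeta Kh$, and
\[
\dot Lw_i-L\dot w_i\le\alpha w_i(1-K\zeta bh)\le0 .
\]
So $\dot g_i\le0$ wherever $g_i>b$. Since $g_i(t_0)<b$, the barrier principle gives $g_i\le b$.

\smallskip
We have shown that $g_i\le\gamma-2h$ and $u_i\le\gamma-h$ throughout $[t_0,T)$. The leaf voltages stay at or below their negative values at $t_0$. By continuity, none of the events that define $T$ can occur at a finite time. Hence $T=\infty$.
\end{proof}

\begin{remark}
Ref.~\cite{BPD} uses $\alpha=5$, $\beta=20$, $\gamma=1/4$, $\delta=1/20$, $\epsilon=10^{-3}$ and $10^{-3}\le\zeta\le10^{-1}$. With $\Lambda=1$ and $\rho=1/2$, Eq.~(\ref{K0}) then gives $K_0<10^{12}$. Since $K_0$ does not depend on $X$, the cap may grow with the size of the formula, as it does there.

The obstruction does not require an isolated component or pure literals. The theorem allows the leaves to appear negated in any number of other clauses.
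\end{remark}

\section{Planted Instances}\label{sec:random}

\begin{definition}[Planted Instance]\label{planted}
Fix $\alpha_r>0$, and fix $p_0,p_1>0$ and $p_2\ge0$ with $p_0+3p_1+3p_2=1$. A {\bf planted instance} consists of $m=\lfloor\alpha_rn\rfloor$ independent clauses. Each clause picks three distinct variables uniformly at random. It then picks a sign pattern, where each pattern with exactly $k\le2$ negations has probability $p_k$.
\end{definition}

\begin{remark}
The all-true assignment satisfies every such instance. The CDC instances of Refs.~\cite{Barthel,BPD} have $0.077<p_0<1/4$ and $p_1=(1-4p_0)/6>0$, so they are included.

In practice the planted solution is hidden by flipping the signs of some variables. Equations~(\ref{ode}) are unchanged when $v_i$ and all the $q_{ij}$ change sign together. Such flips therefore do not affect the next theorem, in which the initial voltages are symmetric.
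\end{remark}

\begin{theorem}[Typical Failure]\label{random}
Fix admissible parameters, a distribution as in Definition~\ref{planted}, and $\Lambda\ge1$. Fix also a symmetric probability law $\mu$ on $[-1,1]$ with $\mu(\{0\})<1$. There is a $c>0$ such that the following holds for all large $n$ and every cap $X$.

Draw a planted instance. Draw the initial voltages from $\mu$, independently of each other and of the instance. With probability at least $1-e^{-cn}$, no trajectory with these initial voltages and with all $l_j(0)\le\Lambda$ ever solves the instance.
\end{theorem}

\begin{proof}
Choose $\rho>0$ with $\omega=\mu([-1,-\rho])>0$, and fix an integer $K\ge K_0$ as in Theorem~\ref{trap}. The $K$-crown has $a=6K+3$ variables and $r=3K+1$ clauses, so $a=2r+1$. Let $N$ count the connected components of the instance that are $K$-crowns.

On each set of $a$ variables, fix one copy of the crown. This copy is a component if its $r$ clauses occupy some $r$ positions in the clause list and all other clauses avoid its variables. Each clause of the crown is drawn at a given position with probability at least $p/\binom n3$, where $p=\min(p_0,p_1)$. A random clause meets the $a$ variables with probability at most $3a/n$. Therefore, for large $n$,
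\[
\mathbb E N\ \ge\ \binom na\,\frac{m!}{(m-r)!}\,\bigg(\frac{p}{\binom n3}\bigg)^{r}\Big(1-\frac{3a}n\Big)^{m}
=\Theta(n^{a+r-3r})=\Theta(n).
\]

Replacing one clause affects only the components that meet its old or new variables, so it changes $N$ by at most $6$. McDiarmid's inequality~\cite{McD} states that a function $Z$ of $m$ independent inputs, which changes by at most $\Delta$ when one input changes, satisfies
\[
\Pr(Z\le\mathbb EZ-x)\le\exp\!\big(-2x^2/(m\Delta^2)\big)\qquad(x>0).
\]
Hence $N\ge\mathbb EN/2=\Omega(n)$, except with probability $e^{-\Omega(n)}$.

Now condition on the instance. Each of the $N$ crowns, independently, starts with all its voltages at most $-\rho$ with probability $\omega^a$. The probability that none does is $(1-\omega^a)^N$, which is $e^{-\Omega(n)}$ when $N\ge\mathbb EN/2$. If one does, Theorem~\ref{trap} shows that the instance is never solved.
\end{proof}

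\begin{remark}
The theorem covers uniform initial voltages and random signs $\pm1$, with any initial short-term memories. The constant $c$ is extremely small, so the statement is purely asymptotic.
\end{remark}

\begin{corollary}[The Linear-Time Claim Is False]
Fix admissible parameters, a density $\alpha_r>0$, and $\mu,\Lambda$ as in Theorem~\ref{random}. For all large $n$ there is a satisfiable instance with $n$ variables and $\lfloor\alpha_rn\rfloor$ clauses on which a run initialized as in that theorem ever reaches a solution with probability at most $e^{-cn}$.
\end{corollary}

\begin{proof}
Every planted instance is satisfiable. The bound holds on average over these instances, so it holds for at least one of them.
\end{proof}

\section{Unbounded Times for Successful Runs}\label{sec:slow}

\begin{proposition}[A Saddle]\label{slow}
Let the parameters be admissible and the cap $X$ finite. Consider the satisfiable formula
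\[
(y_1\vee\bar y_2\vee y_3)\wedge(y_1\vee\bar y_2\vee\bar y_3)\wedge(\bar y_1\vee y_2\vee y_3)\wedge(\bar y_1\vee y_2\vee\bar y_3).
\]
Its dynamics have a fixed point at which the instance is not solved. They also have trajectories that solve the instance, but only after an arbitrarily long time.
\end{proposition}

\begin{proof}
Start with all $s_j=1$, all $l_j=X$ and $v_3=0$. While all $|v_i|<1-2\gamma$, every deficit exceeds $\gamma$, so the memories remain at their upper limits. The pushes on $v_3$ cancel in pairs, so $v_3$ stays at $0$. Then
\[
\dot v_1=X\big[\min(1+v_2,1)-\min(1-v_2,1)\big]=Xv_2,\qquad \dot v_2=Xv_1 .
\]
In particular, $v=0$ gives a fixed point with every $C_j=1/2$.

For $0<\tau<\sigma<(1-2\gamma)/2$, take the solution
\[
v_1=\tau e^{Xt}+\sigma e^{-Xt},\qquad v_2=\tau e^{Xt}-\sigma e^{-Xt}.
\]
Until $t_*=\ln(\sigma/\tau)/(2X)$ we have $-2\sigma\le v_2\le0<v_1\le2\sigma$. So these formulas remain valid up to and slightly beyond $t_*$, and the third clause has $C\ge1/2$ on $[0,t_*]$. Just after $t_*$, both $v_1$ and $v_2$ are positive and the instance is solved. Finally, $t_*\to\infty$ as $\tau\to0$.
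\end{proof}

\begin{remark}
Ref.~\cite{BPD} argues, in Sec.~VII of its supplement, that every fixed point is a solution because $l_j$ would otherwise increase. That step fails once $l_j$ reaches a finite cap. Removing the cap does not rescue the linear-time claim, since Theorems~\ref{trap} and~\ref{random} allow $X=\infty$.
\end{remark}

\section{Two Cases of Convergence}\label{sec:positive}

\begin{proposition}[Convergence Without Opposing Pushes]\label{positive}
Let the parameters be admissible and the cap arbitrary. Suppose that either
\begin{enumerate}
\item[(a)] each variable occurs in the formula with only one sign, or
\item[(b)] at $t=0$, every clause has $s_j=0$ and $C_j<\gamma$.
\end{enumerate}
Then every trajectory satisfies $C_j(t)\le C_j(0)e^{-t/6}$ for all $j$ and all $t\ge0$. In case (a), the instance is solved by time $5$ from every initial state.
\end{proposition}

\begin{proof}
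At almost every time, clause $j$ has a literal with $d_{ij}=C_j$ and $\theta_{ij}\ge1/3$. Moreover $\dot C_j=\dot d_{ij}$, because the nonnegative function $d_{ij}-C_j$ vanishes at that time. Suppose that no clause pushes this literal toward false. If $C_j>0$, its motion is not clipped, and Lemma~\ref{facts}(i) gives
\[
\dot C_j\le-P_{ij}/2\le-C_j/6 .
\]
If $C_j=0$, then $\dot C_j=0$ and the same bound $\dot C_j\le-C_j/6$ holds.

In case (a) there is never an opposing push. The estimate follows, and $e^{-5/6}<1/2$ gives the last assertion.

In case (b), all $s_j$ remain $0$ until some $C_j$ reaches $\gamma$. Until then, each clause pushes only its literals of smallest deficit, and these deficits are below $1/2$. The deficits of a literal and its negation sum to $1$, so again there is no opposing push. Every $C_j$ is thus nonincreasing, the value $\gamma$ is never reached, and the estimate holds for all time.
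\end{proof}

\begin{remark}
Case (b) is the basin-of-attraction theorem of Ref.~\cite{BPD} (Sec.~VII of its supplement), here with a strict inequality and an explicit rate. Case (a) applies to the $K$-crown with its central clause removed. For large $K$, one clause therefore separates a formula that is always solved by time $5$ from one that, on an open set of initial states, is never solved.
\end{remark}

\end{document}
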